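# What Does Goal Relabeling Cost When the Goal Keeps Changing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal relabeling is used to train agents that receive a new goal in every episode. Its analysis by Zheng et al. (2024) fixes one target goal and executes each policy many times. We ask what happens when the goal changes and every goal, taken alone, has goal-conditioned Bellman-Eluder (GOAL-BE) dimension at most $d$. For a realizable class of $N$ value functions, $M$ goals and horizon $H$, we show that the minimax regret over $T$ episodes is
$$\min\big\{T,\ (dH^2\log N\log M)^{1/3}\,T^{2/3}\big\}$$
up to powers of $\log(HT)$, provided $N$ and $M$ exceed fixed polynomials in $HT$. The exponent is $2/3$ because the agent must sometimes ignore its current goal and repeat an earlier policy. We determine the regret for every budget of such detours. With none, it is linear. Under Bellman completeness, by contrast, a different relabeling rule achieves $\sqrt T$ regret with no detours and no dependence on the number of goals.

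## 1. Introduction

Hindsight experience replay (Andrychowicz et al., 2017) gives the agent a goal, lets it act, and then trains its value function on other goals as well. Zheng et al. (2024) explain the benefit through hypothesis elimination: a wrong value function may fit the data for the target goal and still fail for another goal. Their GOAL-BE dimension measures this effect, and their algorithm `GOALIVE` learns one target goal whenever that dimension is small.

`GOALIVE` executes each policy many times, because it must average a Bellman error before maximizing it over goals. This is harmless when the target is fixed. In the setting for which relabeling was invented, however, the next episode comes with a different goal, and repeating a policy means neglecting that goal.

This conflict raises three questions. First, can an agent benefit from relabeling while always pursuing the goal it is given? Second, if each goal is easy separately, can one agent serve an arbitrary sequence of goals, and with what regret? Third, does a stronger assumption remove the conflict? Call an episode a *detour* if its policy is not greedy for the commanded goal under any hypothesis, and put
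$$K=dH^2\log N\log M .$$

- The answer to the first question is no. In the example of §3, every goal has small GOAL-BE dimension and the commanded goals are i.i.d. Yet **every algorithm without detours has linear regret**, for a number of episodes exponential in $\min\{\log N,\log M\}$.
- For the second question, we give an algorithm, `REHEARSE`, that repeats policies for random lengths of time (§4). It handles adaptively chosen goals and matches our lower bound. **With $B$ detours in expectation, the minimax regret is**
$$\min\Big\{T,\ K^{1/3}T^{2/3}+T\sqrt{K/B}\Big\}\tag{1}$$
up to powers of $\log(HT)$ (§5.2).
- For the third question, completeness suffices. Relabeling each transition with the goal on which two hypotheses disagree most gives **regret $\widetilde O(H\sqrt{dT}\log N)$, with no detours and no dependence on $M$** (§5.3). Realizability and completeness thus have different regret exponents.

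These results are statistical. Like `GOALIVE`, our algorithms enumerate hypotheses and goals.

### 1.1. Related Work

`GOALIVE` descends from `OLIVE` (Jiang et al., 2017) and the Bellman-Eluder dimension (Jin et al., 2021). For a single task of low Bellman rank, Dong et al. (2020) obtain $\sqrt T$ regret without completeness. Foster et al. (2023) and Liu et al. (2025) use batches of fixed size to obtain regret $T^{3/4}$ and $T^{2/3}$, respectively, in broader frameworks. These two exponents are upper bounds only.

For changing tasks, $\sqrt T$ regret is known in tabular MDPs (Wu et al., 2021) and with a realizable model class (Foster et al., 2021). Agarwal & Zhang (2022) bound the Bellman rank separately for each context, as we bound the dimension for each goal, but they assume completeness. So does the reward-free algorithm of Chen et al. (2022). Chen & Zhang (2026) find a $\log M$ cost for learning $M$ rewards in tabular MDPs. We know of no earlier regret bound for changing goals under realizability and a per-goal GOAL-BE dimension.

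The shape of (1) is familiar from label-efficient prediction and partial monitoring, where the protocol charges for feedback (Cesa-Bianchi et al., 2005; 2006). Here every trajectory is fully observed, and the charge comes from the need to repeat.

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $\widetilde O$ hides only powers of $\log(HT)$.

## 2. Preliminary

An episodic MDP has finite state, action and goal spaces $\mathcal S,\mathcal A,\mathcal G$, horizon $H$, initial state $s_1$, and unknown transition kernels that do not depend on the goal. The rewards $r_h(s,a,g)\ge0$ are known. We normalize them to sum to at most $1$ along any trajectory, for each goal. Let $J(\pi,g)$ be the expected return of $\pi$ for goal $g$. Let $V^*(g)=\max_\pi J(\pi,g)$, and let $Q^*$ be the optimal goal-conditioned action-value function.

The learner has a finite class $\mathcal F$ of hypotheses $f=(f_1,\dots,f_H)$, with $f_h:\mathcal S\times\mathcal A\times\mathcal G\to[0,1]$ and $f_{H+1}=0$. Throughout, we assume
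$$Q^*\in\mathcal F,\qquad|\mathcal F|\le N,\qquad|\mathcal G|\le M .$$
Write $V_{f,h}(s,g)=\max_a f_h(s,a,g)$ and $V_f(g)=V_{f,1}(s_1,g)$. Let $\pi_{f,g}$ be the greedy policy of $f$ for $g$, with fixed tie-breaking, and let $\Pi_g=\{\pi_{f,g}:f\in\mathcal F\}$. The average Bellman errors are
$$\mathcal E(f,\pi,h,g)=\mathbb E_\pi\big[f_h(s_h,a_h,g)-r_h(s_h,a_h,g)-V_{f,h+1}(s_{h+1},g)\big],\tag{2}$$
$$\mathcal E(f,\pi,h)=\max_{g\in\mathcal G}|\mathcal E(f,\pi,h,g)| .$$
The integrand in (2) lies in $[-2,1]$.

**Definition 2.1** (GOAL-BE Dimension; Zheng et al., 2024, Definition 5.3). *For a target $g$, let $d_g(\alpha)$ be the largest $n$ for which there exist a step $h$, a scale $\alpha'\ge\alpha$, policies $\pi^1,\dots,\pi^n\in\Pi_g$ and hypotheses $f^1,\dots,f^n\in\mathcal F$ such that, for all $i\in[n]$,*
$$\sum_{j<i}\mathcal E(f^i,\pi^j,h)^2\le\alpha'^2\qquad\text{and}\qquad|\mathcal E(f^i,\pi^i,h,g)|>\alpha' .$$

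We assume that a known integer $d\ge1$ satisfies $d_g(1/(HT))\le d$ for every $g$. No condition links different targets.

In episode $t\in[T]$, a commanded goal $g_t$ is revealed. It may depend on the past. The agent then chooses any policy $\pi_t$ and observes a trajectory. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(V^*(g_t)-J(\pi_t,g_t)\big).$$

**Definition 2.2** (Detour). *Episode $t$ is a detour if $\pi_t\notin\Pi_{g_t}$.*

A budget of $T$ detours places no restriction on the algorithm.

## 3. Forcing Detours with Changing Goals

We build a family in which relabeling makes each goal easy, but only after many visits to the same place. The construction is in §3.1 and its consequences are in §3.2.

### 3.1. Example

Fix integers satisfying
$$H\ge4,\qquad d\ge2,\qquad T\ge2,\qquad N\ge32T,\qquad M\ge(32HT)^4,\tag{3}$$
and a number $\epsilon\in(0,1/2]$. Let $\mathbb F$ be the field whose size $p$ is the power of two in $[16T,32T)$. We call its elements *labels* and identify $[T]$ with a subset of $\mathbb F$. Set
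$$\ell=\Big\lfloor\frac{\log N}{\log p}\Big\rfloor,\qquad m=\lceil\sqrt M\rceil,\qquad u=\frac\epsilon H,\qquad\eta=\frac{u}{2\sqrt{d-1}} .$$

An instance consists of a polynomial $c$ over $\mathbb F$ of degree less than $\ell$, and hidden indices $y_{k,h,i}\in[m]$ for $k\in[T]$, $2\le h\le H-1$ and $i\in\mathbb F$.

There are *main goals* $k\in[T]$ and *side goals* $(k,h,i,j)$, with $k,h,i$ as above and $j\in[m]$. Each goal is an absorbing state, and the only reward is $r_H(s,a,g)=\mathbb 1\{s=g\}$. The other states are $s_1$, an absorbing sink $\bot$, and the states $(k,a,x)$ of *corridor* $k$, where $a\in\mathbb F$ and $x\in\{0,1\}^{\mathbb F\times[m]}$.

- At step 1 in $s_1$, the action $\mathsf{enter}(k,a)$ leads to $(k,a,x)$. For a side goal $g$, the action $\mathsf{jump}(g)$ leads to $g$.
- At steps $2\le h\le H-2$ in $(k,a,x)$, the action $\mathsf{forward}$ takes a shortcut to goal $k$ with probability $u\mathbb 1\{a=c(k)\}$. Otherwise it leads to $(k,a,x')$. At step $H-1$ it leads to $k$ or $\bot$, each with probability $1/2$.
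- At steps $2\le h\le H-1$ in $(k,a,x)$, the action $\mathsf{probe}(i,j)$ leads to the side goal $(k,h,i,j)$ if $i=c(k)$ and $x_{i,j}=1$. Otherwise it leads to $\bot$.

Every other move from a non-absorbing state leads to $\bot$. Whenever $s_h$ lies in corridor $k$, its bits are drawn afresh and independently. The bit $x_{i,j}$ has mean $1/2+\eta$ if $i\ne c(k)$ and $j=y_{k,h,i}$. All other bits are fair.

### 3.2. Regret of Arbitrary Algorithms

**Value Function Class.** A probe can succeed only on a fair bit, so $Q^*$ depends on $c$ but not on $y$. Call it $f^c$, and let $\mathcal F=\{f^c\}$. Explicit formulas appear in Appendix A.1.

**Lemma 3.1** (Every Goal Is Easy). *In every instance, $|\mathcal F|\le N$, $|\mathcal G|\le M$, $Q^*\in\mathcal F$, and $d_g(\alpha)\le d$ for all goals $g$ and all $\alpha>0$.*

**Theorem 3.2** (Lower Bound). *Assume (3), let $B\ge0$, and put $K_0=K/(32\log(32T))$. Let the commanded goals be i.i.d. uniform over the main goals. There is a choice of $\epsilon$ with the following property. Any algorithm that makes at most $B$ detours in expectation on every instance satisfies, on some instance,*
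$$\mathbb E[\mathrm{Reg}]\ge\frac1{256}\min\Big\{T,\ \max\big\{K_0^{1/3}T^{2/3},\ T\sqrt{K_0/B}\big\}\Big\}.$$
*For $B=0$, the right-hand side is $T/256$.*

Both results are proved in Appendix A. The algorithm may know the whole family and inspect states directly. No model-free restriction is imposed.

**Interpretation.** For goal $k$, the agent needs the label $c(k)$, and there are too many labels to try. Relabeling exposes every wrong label $i$ at once, because a hypothesis with that label wrongly predicts that all the bits $x_{i,\cdot}$ are fair. But the biased bit is hidden among $m$ bits, and it takes about $\eta^{-2}\log m$ visits to one corridor to notice it.

Visits to different corridors cannot be pooled, since their hidden indices are independent. Solving fewer than $\ell$ corridors also reveals nothing about the label of another, as in secret sharing (Shamir, 1979). The agent must therefore spend about $\ell\eta^{-2}\log m\approx K/\epsilon^2$ episodes on goals that were not commanded, or lose order $\epsilon$ per episode.

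Hiding a random structure on which $Q^*$ does not depend is a device also used in the offline lower bound of Foster et al. (2022).

## 4. Algorithm: Optimistic Sampling with Random Rehearsals

The example shows that some repetition is unavoidable. `REHEARSE` spends a budget $B\in(0,T]$ on it. The algorithm keeps a weight $w(f)$ for each hypothesis. After a round with goal $g$, it assigns penalties $z(f)\in[0,1/2]$ and updates
$$w(f)\leftarrow w(f)\,e^{\lambda V_f(g)}\,\big(1-z(f)\big).\tag{4}$$
We set
$$q=\frac{B}{T\log(eT)},\qquad\beta=\frac92\log(4HMT),\qquad L=\lceil\log_2(2HT)\rceil .$$

**Algorithm 1** (`REHEARSE`). Initialize $w\equiv1$. Repeat the following round until $T$ episodes have been played.

1. Read the commanded goal $g$. Draw $\hat f$ from $\rho=w/\sum_fw(f)$ and play $\pi=\pi_{\hat f,g}$. This is the *leading* episode of the round.
2. Independently draw $n\in\{0,\dots,T\}$ with $\mathbb P(n\ge j)=q/j$ for $j\in[T]$.
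3. Play $\pi$ in the next $n$ episodes, whatever their goals. These are the *rehearsal* episodes.
4. If $n\ge1$, let $\widehat{\mathcal E}$ be the empirical version of (2) on these $n$ episodes. Flag every $f$ with $\max_{h,g'}|\widehat{\mathcal E}(f,\pi,h,g')|>\sqrt{\beta/n}$.
5. Apply (4) with $z(f)=\frac12\mathbb 1\{f\text{ is flagged}\}$.

**Why the Length Is Random.** An error of size $\xi$ is detected once $n$ is of order $\beta/\xi^2$. Our choice of $n$ makes this happen with probability of order $q\xi^2/\beta$, simultaneously for all $\xi\ge2\sqrt{\beta/T}$. The expected length is at most $q\log(eT)$. On average, the penalty therefore dominates a multiple of the squared relabeled Bellman error.

**Connection with Existing Algorithms.** Step 4 is the test used by `GOALIVE`. The factor $e^{\lambda V_f(g)}$ is the feel-good bonus of Zhang (2022), which Foster et al. (2023) combine with fixed batches. Spreading effort over all accuracy levels follows Levin's work-investment strategy (see Goldreich, 2017).

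## 5. Analysis of REHEARSE

We first turn the per-goal dimension into a statement about distributions over hypotheses. We then derive the regret bounds.

### 5.1. From One Goal at a Time to a Sequence of Goals

An eluder argument over time would charge $d$ for each distinct goal. We avoid this by applying the dimension inside a single episode. For a distribution $\rho$ on $\mathcal F$, define
$$I(\rho,g)=\mathbb E_{f,f'\sim\rho}\Big[\frac1H\sum_{h=1}^H\mathcal E(f,\pi_{f',g},h)^2\Big],$$
where $f$ and $f'$ are independent. The next lemma adapts the decoupling arguments of Zhang (2022) and Foster et al. (2021) to relabeling.

**Lemma 5.1** (Decoupling). *For all $\rho$, $g$ and $\gamma>0$,*
$$\mathbb E_{f\sim\rho}\big[V_f(g)-J(\pi_{f,g},g)\big]\le\frac1T+\frac{2dH^2L}{\gamma}+\gamma I(\rho,g).$$

Consider any algorithm that starts from $w\equiv1$, begins each round with Step 1, and ends it with (4). Let $\tau\le T$ be the number of rounds. Write $g^k$, $\rho_k$ and $z_k$ for the goal, distribution and penalties of round $k$.

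**Lemma 5.2** (From Penalties to Regret). *Suppose that $\kappa\in(0,1]$ and $b\ge1$ satisfy*
$$\mathbb E\sum_{k\le\tau}\Big(\mathbb E_{f\sim\rho_k}z_k(f)-2z_k(Q^*)\Big)\ge\kappa\,\mathbb E\sum_{k\le\tau}I(\rho_k,g^k)-b,\tag{5}$$
*and that*
$$\lambda=\min\Big\{1,\sqrt{\frac{\kappa(b+\log N)}{3dH^2LT}}\Big\}.\tag{6}$$
*Then the expected regret of the leading episodes is at most $1+2H\sqrt{3dLT(b+\log N)/\kappa}$.*

Both lemmas are proved in Appendix B.

### 5.2. Regret of REHEARSE

**Theorem 5.3** (Upper Bound). *Let $K_1=dH^2L\beta\log(eN)\log(eT)$. Choose $\lambda$ by (6) with $\kappa=q/(32\beta)$ and $b=1$. For any adaptive sequence of goals, `REHEARSE` makes at most $B$ detours in expectation, and*
$$\mathbb E[\mathrm{Reg}]\le B+1+20\,T\sqrt{K_1/B}.$$
*The leading episodes contribute at most $1+20T\sqrt{K_1/B}$.*

The proof is in Appendix C.

**Corollary 5.4** (Minimax Regret). *Under (3), the minimax expected regret with at most $B$ expected detours equals (1), up to absolute constants and powers of $\log(HT)$. This holds for both i.i.d. and adaptive goals.*

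*Proof.* Under (3), $K_1=O(K\log^2(HT))$. For $B>0$, apply Theorem 5.3 with budget $\min\{B,T,K_1^{1/3}T^{2/3}\}$. Any greedy agent has regret at most $T$, which also covers $B=0$. Theorem 3.2 gives the converse. ∎

**Comparison with a fixed target.** If all $g_t$ are equal, a rehearsal of length $n$ costs $n$ times the regret of its leading episode. With $B=T$ we have $\mathbb En\le1$, so the expected regret is at most $2+40\sqrt{K_1T}$. The exponent $2/3$ is thus caused by the change of goals.

**Comparison with earlier approaches.** Running `GOALIVE` separately for each goal has a cost proportional to the number of commanded goals, which is of order $T$ in §3. Treating the goal as part of the initial state and sampling greedy policies gives an agent without detours, so Theorem 3.2 rules it out. The estimation bound of Liu et al. (2025) grows linearly in the number of estimation functions, and a direct application would use one for each goal.

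**Product classes.** Zheng et al. (2024) take $\mathcal F$ to be a product over steps. Our upper bounds include this case. The lower bound also survives (Remark A.1), but passing to a product can multiply $\log|\mathcal F|$ by $H$. For product classes, we therefore claim tightness in every parameter except $H$.

### 5.3. Removing Detours under Completeness

Let $\mathcal F_h=\{f_h:f\in\mathcal F\}$, and define
$$\mathcal T_hf_{h+1}(s,a,g)=r_h(s,a,g)+\mathbb E\big[V_{f,h+1}(s_{h+1},g)\mid s_h=s,\ a_h=a\big].$$

**Assumption 5.5** (Completeness). *For all $f\in\mathcal F$ and $h\in[H]$, we have $\mathcal T_hf_{h+1}\in\mathcal F_h$.*

Under this assumption, the correct backup is one of finitely many known candidates. The best goal for separating two candidates can be chosen before the next state is seen. One transition then gives an unbiased comparison.

**Theorem 5.6** (Regret under Completeness). *Let $\Lambda=128\log(HN^2T)$. Under Assumption 5.5, Algorithm 2 in Appendix D makes no detours. For any adaptive sequence of goals, it satisfies*
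$$\mathbb E[\mathrm{Reg}]\le1+17H\sqrt{dL\Lambda T\log(eN)}.$$

The proof is in Appendix D.

## Structure of Appendix

Appendix A treats the example, and Appendix B proves the lemmas of §5.1. Appendices C and D verify condition (5) for the two algorithms.

## A. Proofs for §3

### A.1. Proof of Lemma 3.1

**Sizes and values.** We have $|\mathcal F|\le p^\ell\le N$ and $|\mathcal G|\le THpm\le64HT^2\sqrt M\le M$.

Put $\sigma(a,i)=1-u\mathbb 1\{a=i\}$ and $v_h(a,i)=1-\frac12\sigma(a,i)^{H-1-h}$. Backward induction gives, for a main goal $k$ and $2\le h\le H-1$,
$$Q_h^*((k,a,x),\mathsf{forward},k)=v_h(a,c(k)),\qquad Q_1^*(s_1,\mathsf{enter}(k,a),k)=v_2(a,c(k)).$$
For a side goal $g=(k,h',i,j)$ with $i=c(k)$, it gives
$$\begin{aligned}
Q^*_{h'}((k,a,x),\mathsf{probe}(i,j),g)&=x_{i,j},\\
Q^*_h((k,a,x),\mathsf{forward},g)&=\tfrac12\sigma(a,i)^{h'-h}\qquad(2\le h<h'),\\
Q^*_1(s_1,\mathsf{enter}(k,a),g)&=\tfrac12\sigma(a,i)^{h'-2}.
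\end{aligned}$$
Also, $Q_1^*(s_1,\mathsf{jump}(g),g)=1$ for every side goal, and $Q_h^*(g,\cdot,g)=1$ for every goal. All other values are zero. None of these values involves $y$, so $Q^*=f^c\in\mathcal F$.

**Side targets.** For a side goal $g$, every greedy policy jumps to $g$. All Bellman errors along this path vanish, so $d_g(\alpha)=0$.

**Main targets.** Fix $k$ and let $i^*=c(k)$. Each policy in $\Pi_k$ plays $\mathsf{enter}(k,a)$ for some label $a$ and then moves forward. Denote it by $\pi_a$.

Let $f=f^{c'}$ and $i=c'(k)$. The error of $f$ on goal $k$ vanishes at steps $1$, $H-1$ and $H$. For $2\le h\le H-2$,
$$\mathcal E(f,\pi_a,h,k)=\mathbb P_{\pi_a}(s_h\text{ is in the corridor})\cdot u\big(\mathbb 1\{a=i\}-\mathbb 1\{a=i^*\}\big)\big(1-v_{h+1}(a,i)\big).$$
This has absolute value at most $u/2$. It is zero unless $i\ne i^*$ and $a\in\{i,i^*\}$.

Now suppose that $i\ne i^*$ and $a\notin\{i,i^*\}$. Then $\pi_a$ stays in the corridor through step $H-1$. For the side goal $(k,h+1,i,y_{k,h+1,i})$, the hypothesis predicts $1/2$, whereas its expected next value is $1/2+\eta$. Hence
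$$\mathcal E(f,\pi_a,h)\ge\eta .\tag{7}$$

Take a sequence as in Definition 2.1, with policies $\pi_{a_1},\dots,\pi_{a_n}$. Then $2\le h\le H-2$ and $\alpha'<u/2$. The labels $a_j$ are distinct, because a repeated label would make the two conditions of the definition contradict each other.

Let $i$ be the label of the last hypothesis. Then $i\ne i^*$ and $a_n\in\{i,i^*\}$, so (7) applies to at least $n-2$ earlier policies. Therefore
$$(n-2)\eta^2\le\alpha'^2<u^2/4=(d-1)\eta^2,$$
and $n\le d$. ∎

**Remark A.1.** The product class $\mathcal F_1\times\dots\times\mathcal F_H$ has dimension at most $d+1$ for every target. Its greedy policies follow the same paths, so only main targets $k$ and steps $h\le H-2$ matter. The corridor values for goal $k$ under $\mathsf{enter}$ and $\mathsf{forward}$, and their backups, lie in $[1/2,(1+\epsilon)/2]$. Thus $\alpha'<1/4$.

Suppose that $f_h$ and $f_{h+1}$ assign different labels $i\ne i'$ to corridor $k$. Then the side goal $(k,h+1,i,1)$ has error at least $(1-u)^H/2\ge1/4$ under every $\pi_a$. Such a hypothesis can only come first in a sequence. The remaining terms are bounded as above.

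### A.2. Proof of Theorem 3.2

Draw $c$ and all indices $y_{k,h,i}$ uniformly and independently. It suffices to bound the regret averaged over this prior. Let
$$n_0=\Big\lfloor\frac{\log m}{8\eta^2}\Big\rfloor .$$
We have $\eta\le1/16$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Hence
$$n_0\ge16\log m,\qquad\ell n_0\ge\frac{\log N}{2\log(32T)}\cdot\frac{H^2(d-1)\log m}{4\epsilon^2}\ge\frac{K_0}{\epsilon^2}.\tag{8}$$

We use the following terms.

- An episode *visits* $k$ if it starts with $\mathsf{enter}(k,a)$. It then *names* the label $a$, and also the label $i$ if it plays $\mathsf{probe}(i,j)$ in the corridor. It names at most two labels.
- The first $n_0$ visits to a corridor are *early*. The next visit *opens* the corridor.
- Episode $t$ is *stray* if it does not visit $g_t$. Every stray episode is a detour.

**Step 1: The early bits hide the label.** Sample in advance a table $X$ containing the bits for the first $n_0$ visits to each corridor, at every step. For each $(k,h,i)$, it has an $n_0\times m$ block.

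Define a second table $\widetilde X$ in which column $y_{k,h,i}$ has mean $1/2+\eta$ in *every* block, including those with $i=c(k)$. The pair $(y,\widetilde X)$ is independent of $c$.

Condition on $c$ and on the indices $y_{k,h,i}$ with $i\ne c(k)$. These determine the MDP. The laws of the two tables now differ in at most $HT$ independent blocks. In each such block, $X$ has the uniform law $P$, and $\widetilde X$ has the mixture $\widetilde P$ over a uniformly chosen biased column.

We compare these laws by the second-moment method (Ingster & Suslina, 2003). The likelihood ratio for column $j$ is
$$R_j=\prod_{t\le n_0}\big(1+2\eta(2x_{t,j}-1)\big).$$
Under $P$, these ratios are independent, with mean $1$ and second moment $(1+4\eta^2)^{n_0}$. Therefore
$$\mathrm{KL}(\widetilde P\|P)\le\chi^2(\widetilde P\|P)=\frac{(1+4\eta^2)^{n_0}-1}{m}\le m^{-1/2}.$$
Since $\sqrt m\ge32HT$, Pinsker's inequality bounds the total variation distance between the tables by $\sqrt{HT/(2\sqrt m)}\le1/8$. Couple them so that the event $E_1=\{X=\widetilde X\}$ has probability at least $7/8$.

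**Step 2: Early visits do not guess the label.** Consider a simulated run of the algorithm. Its early visits take their bits from $\widetilde X$, have no shortcuts, and have no successful probes. All its other episodes follow the true dynamics. It shares the goals, the algorithm's coins and all remaining transition randomness with the real run. Stop the simulation as soon as the algorithm chooses an action that would open the $\ell$-th corridor.

Fix all the randomness of the simulation except $c$. The simulation accesses $c$ only by reading $c(k)$ when corridor $k$ is opened. It therefore reads at most $\ell-1$ values.

A label named in an early visit to $k$ is determined by the values read so far, and $c(k)$ is not among them. By polynomial interpolation, the values of $c$ at any $\ell$ or fewer distinct points are independent and uniform. Thus, given any sequence of earlier answers, the named label equals $c(k)$ with probability $1/p$.

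Let $E_2$ be the event that no early simulated visit names the correct label of its corridor. A union bound gives $\mathbb P(E_2)\ge1-2T/p\ge7/8$. On $E_1\cap E_2$, the real and simulated runs agree until the simulation ends.

**Step 3: Commanded visits are too few.** Let $E_3$ be the event that no goal is commanded more than $n_0/2$ times. With $j=\lfloor n_0/2\rfloor+1\ge8\log m$,
$$\mathbb P(E_3^c)\le T\binom TjT^{-j}\le\frac T{j!}\le2T\,2^{-j}\le\frac18 .$$
Hence $E=E_1\cap E_2\cap E_3$ has probability at least $5/8$.

On $E_3$, each opened corridor receives more than $n_0/2$ stray visits and at most $n_0/2$ other visits. On $E$, one of the following therefore holds.

- (a) The simulation is stopped. Then the real run opens $\ell$ corridors and has at least $\ell n_0/2$ stray episodes.
- (b) The simulation is not stopped. Then every episode that starts with the optimal action $\mathsf{enter}(g_t,c(g_t))$ is a non-stray visit to an opened corridor. There are no more of these than stray episodes. So at least $T/2$ episodes start with a suboptimal action.

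**Step 4: The regret.** We have
$$\mathbb E[\mathrm{Reg}]\ge\mathbb E\sum_t\big(V^*(g_t)-Q_1^*(s_1,a_1^t,g_t)\big),$$
where $a_1^t$ is the first action of episode $t$. A stray episode contributes at least $1/2$. Any suboptimal first action contributes at least
$$\tfrac12\big(1-(1-u)^{H-3}\big)\ge\frac{(H-3)u}{4}\ge\frac\epsilon{16}.$$
Together with (8), this gives
$$\mathbb E[\mathrm{Reg}]\ge\frac58\min\Big\{\frac{K_0}{4\epsilon^2},\ \frac{\epsilon T}{32}\Big\}.$$
For $\epsilon=\frac12\min\{1,(K_0/T)^{1/3}\}$, the right-hand side equals $\frac5{512}\min\{T,K_0^{1/3}T^{2/3}\}$.

Alternatively, take $\epsilon=\frac14\min\{1,\sqrt{K_0/B}\}$. Then $\ell n_0/2\ge8B$, so Markov's inequality bounds the probability of $\ell n_0/2$ or more detours by $1/8$. Thus $E$ and (b) hold together with probability at least $1/2$, and
$$\mathbb E[\mathrm{Reg}]\ge\frac{\epsilon T}{64}=\frac1{256}\min\big\{T,\ T\sqrt{K_0/B}\big\}.$$
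Choosing the better value of $\epsilon$ proves the theorem. ∎

## B. Proofs for §5.1

### B.1. Proof of Lemma 5.1

Fix $h$, and write
$$A(f)=|\mathcal E(f,\pi_{f,g},h,g)|,\qquad D(f,f')=\mathcal E(f,\pi_{f',g},h)^2,\qquad I_h=\mathbb E_{f,f'\sim\rho}D(f,f').$$
For $0\le j<L$, let $\alpha_j=2^j/(HT)$, $S_j=\{f:\alpha_j<A(f)\le2\alpha_j\}$ and $\omega_j=\rho(S_j)$. Since $A\le2$, these sets cover all $f$ with $A(f)>1/(HT)$.

Suppose that $\omega_j>0$. Draw $f^1,\dots,f^{2d}$ independently from $\rho(\cdot\mid S_j)$, and put $\bar D_j=\mathbb ED(f^1,f^2)$. Call $i$ *good* if $\sum_{i'<i}D(f^i,f^{i'})\le\alpha_j^2$.

The good hypotheses and their greedy policies form a sequence as in Definition 2.1, at scale $\alpha_j$. So at least $d$ indices are not good. By Markov's inequality, index $i$ fails to be good with probability at most $(i-1)\bar D_j/\alpha_j^2$. Summing over $i$ gives
$$d\le d(2d-1)\bar D_j/\alpha_j^2,\qquad\text{so}\qquad\alpha_j^2\le2d\bar D_j .$$

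The sets $S_j\times S_j$ are disjoint, so $\sum_j\omega_j^2\alpha_j^2\le2dI_h$. By Cauchy–Schwarz,
$$\mathbb E_\rho A\le\frac1{HT}+2\sum_j\omega_j\alpha_j\le\frac1{HT}+\sqrt{8dLI_h}.$$

Under $\pi_{f,g}$, we have $f_h(s_h,a_h,g)=V_{f,h}(s_h,g)$. Hence (2) telescopes to
$$V_f(g)-J(\pi_{f,g},g)=\sum_h\mathcal E(f,\pi_{f,g},h,g).$$
Summing over $h$ and using concavity bounds the left-hand side of the lemma by $1/T+H\sqrt{8dL\,I(\rho,g)}$. The arithmetic–geometric mean inequality finishes the proof. ∎

### B.2. Proof of Lemma 5.2

If the square root in (6) exceeds $1$, the claimed bound exceeds $T$. So assume that it does not.

Let $W_k$ be the total weight before round $k$. For $v\in[0,1]$ and $\lambda\le1$, we have $e^{\lambda v}(1-z)\le1+\lambda v+\lambda^2-z$. Hence
$$\log\frac{W_{k+1}}{W_k}\le\lambda\,\mathbb E_{\rho_k}V_f(g^k)+\lambda^2-\mathbb E_{\rho_k}z_k(f).$$
Also, $W_1\le N$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the weight of $Q^*$ alone gives
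$$\log W_{\tau+1}\ge\sum_{k\le\tau}\big(\lambda V^*(g^k)-2z_k(Q^*)\big).$$
Combine these inequalities, take expectations, and use (5):
$$\mathbb E\sum_{k\le\tau}\big(V^*(g^k)-\mathbb E_{\rho_k}V_f(g^k)\big)\le\frac{b+\log N}\lambda+\lambda T-\frac\kappa\lambda\,\mathbb E\sum_{k\le\tau}I(\rho_k,g^k).$$

The event $\{k\le\tau\}$ and the goal $g^k$ are determined before $\hat f$ is drawn. The conditional expected regret of the $k$-th leading episode is therefore $V^*(g^k)-\mathbb E_{\rho_k}J(\pi_{f,g^k},g^k)$.

Apply Lemma 5.1 with $\gamma=\kappa/\lambda$ in each round and add the result to the last display. The terms involving $I$ cancel, leaving
$$1+\frac{b+\log N}\lambda+\lambda T+\frac{2dH^2L\lambda T}\kappa\le1+\frac{b+\log N}\lambda+\frac{3dH^2L\lambda T}\kappa .$$
Substituting (6) proves the claim. ∎

## C. Proof of Theorem 5.3

Each round draws a rehearsal of expected length $\sum_{j\le T}q/j\le B/T$. There are at most $T$ rounds, so the expected number of rehearsal episodes is at most $B$. Only these episodes can be detours, and each has regret at most $1$.

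It remains to verify (5). For the analysis, let the last round finish even if it passes episode $T$. This does not change the first $T$ episodes.

Given $\pi$ and $n\ge1$, the rehearsal trajectories are i.i.d. For fixed $f$, $h$ and $g'$, Hoeffding's inequality gives
$$\mathbb P\Big(|\widehat{\mathcal E}(f,\pi,h,g')-\mathcal E(f,\pi,h,g')|\ge\sqrt{\beta/n}\Big)\le2e^{-2\beta/9}=\frac1{2HMT}.\tag{9}$$
All errors of $Q^*$ vanish, so it is flagged with probability at most $1/(2T)$ in each round. Thus $\mathbb E\sum_k2z_k(Q^*)\le1/2$.

Now fix $f$ and let $\xi=\max_h\mathcal E(f,\pi,h)\le2$. If $\xi^2\ge4\beta/T$, then
$$j=\lceil4\beta/\xi^2\rceil\le\min\{T,\ 8\beta/\xi^2\}.$$
When $n\ge j$, the threshold $\sqrt{\beta/n}$ is at most $\xi/2$. Applying (9) at the maximizing step and goal shows that $f$ is then flagged with probability at least $1/2$. Hence $\mathbb E[z(f)\mid\pi]\ge q/(4j)\ge\kappa\xi^2$.

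If instead $\xi^2<4\beta/T$, then $\kappa\xi^2<q/(8T)$. In both cases,
$$\mathbb E[z(f)\mid\pi]\ge\frac\kappa H\sum_h\mathcal E(f,\pi,h)^2-\frac q{8T}.$$

Average over $f\sim\rho_k$ and over the sampled policy, and sum over rounds. This gives (5) with $b=1$, since $1/2+q/8\le1$. Lemma 5.2 now bounds the expected regret of the leading episodes by
$$1+2H\sqrt{96\,dL\beta T\log(eN)/q}\le1+20T\sqrt{K_1/B}.\qquad∎$$

## D. Proof of Theorem 5.6

### D.1. The Algorithm

For each $(f,h)$, we keep a distribution $\mu^{f,h}$ on $\mathcal F_h$ that estimates $\mathcal T_hf_{h+1}$. This nested structure comes from Agarwal & Zhang (2022). The penalty for a new maximum weight is modeled on the two-timescale procedure of Liu et al. (2025). The pairwise comparisons are in the spirit of Scheffé tests (Devroye & Lugosi, 2001). Zhang et al. (2020) use value disagreement to choose which goals to pursue, whereas we use it only to relabel.

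Let $(s,a,s')$ be the transition at step $h$ of episode $t$. For $\phi,\psi\in\mathcal F_h$, put
$$D_{t,h}(\phi,\psi)=\max_g|\phi(s,a,g)-\psi(s,a,g)| .$$
Let $g$ be the first maximizer in a fixed order. It is symmetric in $(\phi,\psi)$ and does not depend on $s'$. With $Y=r_h(s,a,g)+V_{f,h+1}(s',g)$, define
$$Z_t^{f,h}(\phi,\psi)=\big(\phi(s,a,g)-\psi(s,a,g)\big)\big(2Y-\phi(s,a,g)-\psi(s,a,g)\big).$$

**Algorithm 2.** Initialize $w\equiv1$, and let every $\mu_1^{f,h}$ be uniform. Choose $\lambda$ by (6) with $\kappa=1/(8\Lambda)$ and $b=3+2\log N$. Write $\bar\rho_t(f)=\max_{t'\le t}\rho_{t'}(f)$ and $\bar\rho_0=\rho_1$. In episode $t$:

1. Draw $\hat f$ from $\rho_t=w/\sum_fw(f)$ and play $\pi_{\hat f,g_t}$.
2. For every $f$, compute
$$\theta_t(f)=\frac1H\sum_h\mathbb E_{\psi\sim\mu_t^{f,h}}D_{t,h}(f_h,\psi)^2,\qquad z_t(f)=\frac{\theta_t(f)}{4\Lambda}+\frac{\bar\rho_t(f)-\bar\rho_{t-1}(f)}{4\rho_t(f)},$$
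and apply (4).
3. For all $f$, $h$ and $\phi\in\mathcal F_h$, set
$$\mu_{t+1}^{f,h}(\phi)=\mu_t^{f,h}(\phi)\Big(1+\frac1{64}\mathbb E_{\psi\sim\mu_t^{f,h}}Z_t^{f,h}(\phi,\psi)\Big).$$

Since $Z$ is antisymmetric and $|Z|\le4D_{t,h}\le4$, Step 3 preserves total mass and positivity. Also, $z_t(f)\in[0,1/2]$. Every episode is a leading episode, so it suffices to verify (5).

### D.2. The Backups Are Learned

Fix $(f,h)$. Let $\phi^*=\mathcal T_hf_{h+1}\in\mathcal F_h$, and define
$$\zeta_t^{f,h}=\mathbb E_{\psi\sim\mu_t^{f,h}}D_{t,h}(\phi^*,\psi)^2,\qquad U_t=\frac1{64}\mathbb E_{\psi\sim\mu_t^{f,h}}Z_t^{f,h}(\phi^*,\psi).$$
Condition on everything up to $(s,a)$ at step $h$ of episode $t$. Each relabeled goal $g$ is then fixed, and its target $Y$ has mean $\phi^*(s,a,g)$. Hence $\mathbb EU_t=\zeta_t^{f,h}/64$. Jensen's inequality gives $U_t^2\le\zeta_t^{f,h}/256$.

For $|x|\le1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. Consequently,
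$$\mathbb E(1+U_t)^{-1}\le1-\zeta_t^{f,h}/128\le\exp(-\zeta_t^{f,h}/128).$$
It follows that
$$\exp\Big(\frac1{128}\sum_{t'<t}\zeta_{t'}^{f,h}\Big)\Big/\mu_t^{f,h}(\phi^*)$$
is a supermartingale with initial value at most $N$. Since $\mu_t^{f,h}(\phi^*)\le1$, Markov's inequality and a union bound over $(f,h)$ show that, with probability at least $1-1/T$,
$$\sum_{t\le T}\zeta_t(f)\le\Lambda\quad\text{for all }f,\qquad\text{where }\zeta_t(f)=\frac1H\sum_h\zeta_t^{f,h}.\tag{10}$$

### D.3. The Penalties Satisfy (5)

Let
$$\Delta_t(f)=\frac1H\sum_hD_{t,h}(f_h,\mathcal T_hf_{h+1})^2\in[0,1].$$
The triangle inequality gives $\Delta_t\le2\theta_t+2\zeta_t$. By Jensen's inequality, the conditional mean of $\mathbb E_{\rho_t}\Delta_t$, given the past and $g_t$, is at least $I(\rho_t,g_t)$.

On the event (10), we have $\sum_t\mathbb E_{\rho_t}\zeta_t\le\Lambda\sum_f\bar\rho_T(f)$. Therefore
$$\sum_t\mathbb E_{\rho_t}z_t=\frac1{4\Lambda}\sum_t\mathbb E_{\rho_t}\theta_t+\frac14\Big(\sum_f\bar\rho_T(f)-1\Big)\ge\kappa\sum_t\mathbb E_{\rho_t}\Delta_t-\frac14 .$$

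For the true hypothesis, $\theta_t(Q^*)=\zeta_t(Q^*)$. Moreover, $\rho_t=\bar\rho_t$ whenever the running maximum increases, so
$$\frac{\bar\rho_t-\bar\rho_{t-1}}{\rho_t}\le\log\frac{\bar\rho_t}{\bar\rho_{t-1}} .$$
These terms sum to at most $\log N$. On (10), we thus have $2\sum_tz_t(Q^*)\le(1+\log N)/2$.

It follows that the random variable
$$\sum_t\big(\mathbb E_{\rho_t}z_t-2z_t(Q^*)-\kappa\,\mathbb E_{\rho_t}\Delta_t\big)$$
is at least $-\frac34-\frac12\log N$ on (10). It is always at least $-2T$. Its expectation is therefore at least $-\frac{11}4-\frac12\log N\ge-b$, which proves (5).

Finally, $b+\log N=3\log(eN)$, so Lemma 5.2 gives
$$\mathbb E[\mathrm{Reg}]\le1+2H\sqrt{72\,dL\Lambda T\log(eN)}\le1+17H\sqrt{dL\Lambda T\log(eN)}.\qquad∎$$
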